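\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{Weakly Decreasing Monomial Codes Without Influential Variables Achieve Capacity Under Bit-MAP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ivanov and Urbanke showed that polar codes cannot have many affine automorphisms. Their reason is that symmetry forces the rate of a partial derivative to be close to the rate of the code, which successive cancellation decoding cannot tolerate.

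We show that this same condition on the rates makes a code optimal under bit-MAP decoding. Consider monomial codes whose generating sets are closed under taking divisors. If all partial derivatives have asymptotically the same rate as the code, then the codes achieve the capacity of every binary memoryless symmetric channel. No automorphisms other than translations are needed, and the block error probability also vanishes after a vanishing fraction of the monomials is removed. When the condition fails, we determine the conditional entropy per symbol up to any fixed accuracy from a bounded number of exceptional variables.
\end{abstract}

\section{Introduction}

Polar codes \cite{arikan} and Reed--Muller (RM) codes are both spanned by monomials, and both achieve the capacity of binary memoryless symmetric (BMS) channels \cite{arikan,reeves,abbesandon}. The known reasons are very different. The monomials of a polar code are selected for the given channel so that successive cancellation (SC) decoding succeeds. The monomials of an RM code do not depend on the channel, and the proofs rely on its large automorphism group. A general monomial code has neither property.

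Ivanov and Urbanke demonstrated that the two mechanisms are in conflict \cite{efficiency,source}. They call a code $t$-symmetric if its $t$ smallest partial derivatives have the same dimension. For large $t$, no partial derivative can have a rate much below that of the code. This makes list decoding expensive \cite{efficiency} and rules out large blocks in the affine automorphism group of polar codes \cite{source}. Their definition only counts dimensions, and it does not ask for a single permutation of the variables to preserve the code. It is natural to ask whether such codes, which pay the price of symmetry, also get its benefit.

In this paper, we prove that they do, provided that the set of monomials is closed under taking divisors. Such codes are called weakly decreasing. Every sequence of weakly decreasing $t$-symmetric monomial codes with $t\to\infty$ achieves capacity on every BMS channel under bitwise maximum a posteriori (bit-MAP) decoding. More generally, it suffices that no variable has a large influence on the set of monomials. This can be verified by counting the monomials that contain each variable. RM codes are one example, and so are codes defined by parity checks on an irregular family of large subcubes.

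We then remove the condition on the influences. For an arbitrary weakly decreasing monomial code, we show that a linear amount of conditional entropy has only one possible cause: too much rate is sent through a short inner code on the few influential variables.

\section{Background}

\subsection{Monomial codes}
Let $[m]=\{0,\dots,m-1\}$ and $n=2^m$. Logarithms are binary. A \emph{code on} $V\subseteq[m]$ is a linear space of Boolean functions of the variables $x_j$, $j\in V$, which we identify with their evaluation vectors. Its rate is $R(\cB)=2^{-|V|}\dim\cB$. Codes on $V$ form a metric space of diameter one under
$$
\dist(\cA,\cB)=R(\cA)+R(\cB)-2R(\cA\cap\cB),
$$
and $|R(\cC\cap\cA)-R(\cC\cap\cB)|\le\dist(\cA,\cB)$.

A code $\cC$ is \emph{monomial} if it is spanned by a set $M_\cC$ of monomials $x^\bv=\prod_jx_j^{v_j}$. Its \emph{indicator} is the function $D$ with $D(\bv)=1$ if $x^\bv\in M_\cC$ and $D(\bv)=0$ otherwise. The code is \emph{weakly decreasing} if $M_\cC$ is closed under taking divisors. Polar and RM codes are weakly decreasing \cite{bardet}. Every weakly decreasing code is \emph{translation-invariant}, i.e., invariant under all maps $\mathbf x\to\mathbf x+\mathbf b$.

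\subsection{Derivatives and influences}
We \emph{split} a code $\cB$ on $V$ along $j\in V$ into two codes on $V\setminus\{j\}$,
$$
\cB^{j,0}=\{f|_{x_j=0}:f\in\cB\},\qquad \cB^{j,1}=\{g:x_jg\in\cB\}.
$$
Both operations preserve inclusions, and the two rates average to $R(\cB)$. If $\cB$ is translation-invariant, then so are both parts, and $\cB^{j,1}\subseteq\cB^{j,0}$. In this case we define the \emph{influence} of $x_j$ as
\begin{equation}\label{eq:inf}
\sigma_j(\cB)=R(\cB^{j,0})-R(\cB^{j,1})=2\big(R(\cB)-R(\cB^{j,1})\big),
\end{equation}
and we put $\sigma(\cB)=\sum_j\sigma_j(\cB)$. For $S\subseteq V$ and $\bv\in\F^S$, the code $\cB_\bv$ on $V\setminus S$ is obtained by splitting along all $j\in S$ in increasing order and keeping the part with index $v_j$ each time. In expectations, $\bv$ and $\bw$ are always independent and uniform.

For a weakly decreasing monomial code $\cC$, the part $\cC^{j,1}$ is the partial derivative with respect to $x_j$. In particular, $\cC^{0,1}$ and $\cC^{0,0}$ are the codes $\cC^{(-)}$ and $\cC^{(+)}$ of the first SC step. The indicator of $\cC_\bv$ is $D$ with the arguments in $S$ fixed to $\bv$. Moreover, $\sigma_j(\cC)=\Pr[D(\bv)\ne D(\bv+\mathbf e_j)]$ is the usual influence of the $j$-th argument of $D$.

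Write $D=\sum_A\hat D(A)\chi_A$ with $\chi_A(\bv)=\prod_{j\in A}(-1)^{v_j}$. Since $D$ is Boolean and non-increasing,
\begin{equation}\label{eq:fourier}
\sigma_j(\cC)=2\hat D(\{j\})=4\sum_{A\ni j}\hat D(A)^2 .
\end{equation}
Parseval's identity then gives
\begin{equation}\label{eq:parseval}
\sum_j\sigma_j(\cC)^2\le4\Var D\le1 .
\end{equation}

\subsection{Mutual information}
Fix a BMS channel $W$ with capacity $I(W)$. Let $X$ be uniform on a linear code $\cB$ and let $Y$ be the channel output. We denote by $J(\cB)$ the mutual information $I(X;Y)$ divided by the length. Thus $R(\cB)-J(\cB)$ is the conditional entropy per symbol, and $J(\cB)\le\min\{R(\cB),I(W)\}$.

By channel symmetry, all cosets of a subcode $\cA\subseteq\cB$ give the same mutual information. For codes on $V$, the chain rule yields
\begin{equation}\label{eq:chain}
J(\cB)-J(\cA)=2^{-|V|}\,I(X\bmod\cA;Y).
\end{equation}
Hence both $J$ and $R-J$ are non-decreasing under inclusion.

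A function $\varphi$ on codes is \emph{submodular} if $\varphi(\cA+\cB)+\varphi(\cA\cap\cB)\le\varphi(\cA)+\varphi(\cB)$. The functions $\pm R$ and $-R(\cC\cap\cdot\,)$ are submodular, and so is $J$. To see the latter, write a uniform word of $\cA+\cB$ as a sum of independent uniform words $X_0,X_1,X_2$ from $\cA\cap\cB$ and from its complements in $\cA$ and in $\cB$. By \eqref{eq:chain}, the inequality $I(X_1;Y)\le I(X_1;Y|X_2)$ reads $J(\cA+\cB)-J(\cB)\le J(\cA)-J(\cA\cap\cB)$.

The \emph{lift} $\cU^\uparrow$ of a code $\cU$ on $V\setminus S$ consists of the functions $\sum_{\bv\in\F^S}x^\bv g_\bv$ with all $g_\bv\in\cU$. Equivalently, fixing the variables in $S$ in any way gives a word of $\cU$. The lift is a direct sum of copies of $\cU$, so it has the same $R$ and $J$. Lifting commutes with sums, intersections and splitting along the variables of $\cU$.

\subsection{Three tools}
The Ruzsa distance of two distributions on $\F^q$ is $d[\xi;\xi']=H(\xi+\xi')-\frac12H(\xi)-\frac12H(\xi')$, where $\xi$ and $\xi'$ are taken independent. It is non-negative and satisfies the triangle inequality. The \emph{entropic polynomial Freiman--Ruzsa theorem} \cite[Theorem 1.8]{ggmt} states that there is a subspace $G$ whose uniform distribution $U_G$ satisfies
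\begin{equation}\label{eq:pfr}
d[\xi;U_G]+d[\xi';U_G]\le11\,d[\xi;\xi'].
\end{equation}

\emph{Friedgut's theorem} \cite{friedgut}, \cite[Ch.~9]{odonnell} states that there is an absolute constant $c$ with the following property. If the influences of a Boolean function $f$ sum to at most $K$ and $\eta>0$, then $f$ agrees with a Boolean function of at most $2^{cK/\eta}$ variables on all but a fraction $\eta$ of the inputs.

\emph{Bonami's inequality} \cite[Ch.~9]{odonnell} states that $\E(\sum_Aa_A\chi_A)^4\le(\sum_A3^{|A|}a_A^2)^2$ for all real $a_A$.

\section{Codes without influential variables achieve capacity}

\subsection{Known capacity results}
Kudekar et al. proved that doubly transitive codes achieve capacity on the erasure channel \cite{kudekar}. Kumar et al. relaxed double transitivity to a condition on the orbits of a point stabilizer \cite{kumar}. For general BMS channels, Reeves and Pfister showed that RM codes have vanishing bit error probability below capacity \cite{reeves}, and Abbe and Sandon obtained the same for the block error probability \cite{abbesandon}. The method was developed further for nested symmetric codes and for products of RM codes \cite{nested,tensor}. All these arguments use automorphisms that fix one coordinate and move the others. Translations provide no such automorphism.

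The closest work to ours is that of Abbe, Sandon, Shashkov and Viazovska \cite{assv}. They observed that the information lost by splitting an RM code is a conditional Ruzsa distance, and they bounded it from below with the Freiman--Ruzsa theorem. To identify the subspace $G$, they use the invariance of RM codes under the full affine group. We borrow their observation in Lemma~\ref{lm:split}, but we have no group with which to identify $G$.

\subsection{A new sufficient condition}

\begin{thm}[Small influences imply capacity]\label{thm:main}
There is an absolute constant $c_0$ such that the following holds. Let $W$ be a BMS channel, let $0<\delta\le1/2$, and let $\cC$ be a weakly decreasing monomial code with $\sigma_j(\cC)\le\delta$ for all $j$. Then
$$
0\le\min\{R(\cC),I(W)\}-J(\cC)\le\frac{c_0}{(\log(1/\delta))^{1/4}}.
$$
\end{thm}

\begin{defn}[\cite{efficiency,source}]
A code is $t$-symmetric if the smallest dimension of a partial derivative is attained by exactly $t$ variables.
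\end{defn}

By \eqref{eq:inf}, in a weakly decreasing monomial code these $t$ variables share the largest influence. By \eqref{eq:parseval}, it is at most $1/\sqrt t$.

\begin{cor}\label{cor:cap}
Let $\{\cC^m\}$ be weakly decreasing monomial codes of lengths $2^m$ with $R(\cC^m)\to R$ and $\max_j\sigma_j(\cC^m)\to0$. The last condition holds, in particular, for $t_m$-symmetric codes with $t_m\to\infty$. On every BMS channel with $I(W)>R$:
\begin{enumerate}
\item the bit-MAP error probability of $\cC^m$ tends to zero;
\item there are weakly decreasing monomial subcodes of $\cC^m$ whose rates tend to $R$ and whose block-MAP error probability tends to zero.
\end{enumerate}
\end{cor}

\begin{ex}
Take any family $\mathcal H$ of $s$-element subsets of $[m]$. Let $\cC$ consist of the words that have even weight on every subcube whose set of free variables belongs to $\mathcal H$. Then $M_\cC$ consists of the monomials that are not divisible by $\prod_{j\in A}x_j$ for any $A\in\mathcal H$. A variable that lies in $k$ members of $\mathcal H$ has influence at most $k2^{1-s}$. So Corollary~\ref{cor:cap} applies whenever each variable lies in $o(2^s)$ members, however they overlap. If $|\mathcal H|\le2^{s-1}$, the rate is at least $1/2$.
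\end{ex}

Two restrictions in Corollary~\ref{cor:cap} cannot simply be dropped. The monomials of degree greater than $m/2$ span an $m$-symmetric code that is not weakly decreasing. It consists of all words supported on the points of weight greater than $m/2$, and it corrects no errors there.

Passing to a subcode is also necessary for the block error. Add to an RM code all monomials that avoid the first $s=\lfloor\frac12\log m\rfloor$ variables. The rate and the influences change by $o(1)$. However, the code now has $2^{m-s}$ disjoint words of weight at most $\sqrt m$, and any fixed nontrivial erasure channel erases many of them with high probability.

To prove Theorem~\ref{thm:main}, we attach to $\cC$ an auxiliary code that gives an almost tight upper bound on $J(\cC)$. We show that its influences have a bounded sum once a few random variables are split. By Friedgut's theorem, the bound then involves only a few variables, and $\cC$ hardly depends on those.

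For any code $\cB$ we have $J(\cC)\le J(\cB)+R(\cC)-R(\cC\cap\cB)$. We perturb this bound with a parameter $0<\lambda\le1/4$.

\begin{defn}
For a weakly decreasing monomial code $\cC$ and an arbitrary code $\cB$ on the same variables, let
$$
F(\cC,\cB)=J(\cB)-\lambda R(\cB)+(1-2\lambda)\big(R(\cC)-R(\cC\cap\cB)\big)
$$
and $\theta(\cC)=\min_\cB F(\cC,\cB)$. The bottleneck $\cB^*(\cC)$ is the sum of all minimizers.
\end{defn}

Since $F(\cC,\cdot)$ is submodular, a sum of minimizers is a minimizer. Translations preserve $\cC$ and $J$, so they permute the minimizers. Therefore the bottleneck is a translation-invariant minimizer. It need not be monomial. Taking $\cB=\cC$ and $\cB=\{0\}$, we also get
\begin{equation}\label{eq:range}
-\lambda\le\theta(\cC)\le\min\{J(\cC),1-2\lambda\}.
\end{equation}
In the lemmas below, $\cC$ is always a weakly decreasing monomial code.

\begin{lm}\label{lm:split}
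Let $\cB$ be translation-invariant and let $\Delta=J(\cB)-\frac12J(\cB^{j,0})-\frac12J(\cB^{j,1})$. Then $\Delta\ge0$ and
\begin{equation}\label{eq:onestep}
F(\cC,\cB)\ge\Delta+\frac12\sum_{a\in\{0,1\}}F(\cC^{j,a},\cB^{j,a}).
\end{equation}
If $\cB=\cB^*(\cC)$, then $\Delta\ge\lambda\sigma_j(\cB)/24$.
\end{lm}
\begin{proof}
Inequality \eqref{eq:onestep} holds because splitting preserves the average rate and $(\cC\cap\cB)^{j,a}\subseteq\cC^{j,a}\cap\cB^{j,a}$.

Let $n$ be the length of $\cB$, and write $\mathcal I(\cdot)$ for the mutual information of a code without normalization. Put $\cP=\cB^{j,0}$ and $\cN=\cB^{j,1}$, and write each word as the pair $(f_0,f_1)$ of its restrictions to $x_j=0$ and $x_j=1$. By translation invariance, $\cB$ projects onto $\cP$ on either half, and its words supported on either half form $\cN$. The space $Q=\cB/(\cN\times\cN)$ has dimension $q=n\sigma_j(\cB)/2$. There are linear surjections $\pi_0,\pi_1:\cP\to Q$ with kernel $\cN$ such that
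$$
\cB=\{(f_0,f_1)\in\cP\times\cP:\pi_0f_0=\pi_1f_1\}.
$$

Let $X_0,X_1$ be independent and uniform on $\cP$, let $Y_0,Y_1$ be the outputs, and put $\xi_a=\pi_aX_a$. By \eqref{eq:chain},
\begin{align*}
H(\xi_a|Y_a)&=q-\mathcal I(\cP)+\mathcal I(\cN),\\
H(\xi_0+\xi_1|Y_0,Y_1)&=q-2\mathcal I(\cP)+\mathcal I(\cB).
\end{align*}
Let $d(y_0,y_1)$ be the Ruzsa distance of the conditional distributions $\xi_0|y_0$ and $\xi_1|y_1$. Subtracting the two identities gives
$$
\E\,d(Y_0,Y_1)=\mathcal I(\cB)-\mathcal I(\cP)-\mathcal I(\cN)=n\Delta,
$$
so $\Delta\ge0$. By averaging, there are outputs $y_0,y_1$ with
$$
\E\,d(Y_0,y_1)+\E\,d(y_0,Y_1)+11\,d(y_0,y_1)\le13n\Delta .
$$
Apply \eqref{eq:pfr} to $\xi_0|y_0$ and $\xi_1|y_1$. By the triangle inequality, the resulting subspace $G\subseteq Q$ satisfies
\begin{equation}\label{eq:G}
\E\,d[\xi_0|Y_0;U_G]+\E\,d[\xi_1|Y_1;U_G]\le13n\Delta .
\end{equation}

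We use $G$ to build a competitor for $\cB$. Let $g=\dim G$ and $\cB'=\pi_0^{-1}(G)\times\pi_1^{-1}(G)$. By \eqref{eq:chain},
$$
H(\xi_a+U_G|Y_a)=q-\mathcal I(\cP)+\mathcal I(\pi_a^{-1}(G)).
$$
Hence the left side of \eqref{eq:G} equals $q-g+\mathcal I(\cB')-\mathcal I(\cP)-\mathcal I(\cN)$, and
$$
\mathcal I(\cB')\le\mathcal I(\cB)-(q-g)+12n\Delta .
$$
We have $\dim\cB'-\dim\cB=2g-q$, and $\cB\cap\cB'$ has codimension $q-g$ in $\cB$. Consequently, $n(F(\cC,\cB')-F(\cC,\cB))$ is at most
\begin{multline*}
12n\Delta-(q-g)-\lambda(2g-q)+(1-2\lambda)(q-g)\\=12n\Delta-\lambda q .
\end{multline*}
If $\cB$ is a minimizer, this quantity is non-negative, which is the last claim.
\end{proof}

\begin{lm}\label{lm:iter}
Let $\cB$ be translation-invariant and split it along a set $S$. Then $F(\cC,\cB)\ge\E F(\cC_\bv,\cB_\bv)$, and
$\E\dist(\cB_\bv,\cB_{\bv+\mathbf e_j})\le\sigma_j(\cB)$ for every $j\in S$.
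\end{lm}
\begin{proof}
The first claim follows by iterating \eqref{eq:onestep}. For $i\ne j$ we have $(\cB^{j,1})^{i,a}\subseteq(\cB^{i,a})^{j,1}$. By \eqref{eq:inf}, splitting along $i$ therefore does not increase $\sigma_j$ on average. Let $\cB'$ be the code reached just before the split along $j$. The codes $\cB_\bv$ and $\cB_{\bv+\mathbf e_j}$ are nested, so their distance is the difference of their rates. Its average over the later splits is $\sigma_j(\cB')$, and $\E\sigma_j(\cB')\le\sigma_j(\cB)$.
\end{proof}

An \emph{$\alpha$-restriction} is a random pair $\rho=(S,\bv)$, where $S$ contains each variable independently with probability $\alpha$ and $\bv$ is uniform on $\F^S$. We write $\cC_\rho=\cC_\bv$ and
$$
K(\alpha)=\E\,\sigma(\cB^*(\cC_\rho)).
$$

\begin{lm}\label{lm:budget}
We have $\E\theta(\cC_\rho)\le\theta(\cC)$ for every $\alpha$, and $\int_0^1K(\alpha)\,d\alpha\le24/\lambda$.
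\end{lm}
\begin{proof}
The function $p(\alpha)=\E\theta(\cC_\rho)$ is a polynomial. The order of splitting is irrelevant for monomial codes. Differentiating with respect to the probability of each variable, we get for $\alpha<1$
$$
-p'(\alpha)=\sum_j\E\Big[\theta(\cC_\rho)-\frac12\sum_a\theta(\cC_\rho^{j,a})\,\Big|\,j\notin S\Big].
$$
By Lemma~\ref{lm:split}, the expression in the brackets is at least $\lambda\sigma_j(\cB^*(\cC_\rho))/24$. Thus $-p'(\alpha)\ge\lambda K(\alpha)/24$. Finally, $p(0)-p(1)\le1$ by \eqref{eq:range}.
\end{proof}

It remains to check that a small restriction preserves the assumptions on $\cC$.

\begin{lm}\label{lm:restr}
If $\alpha\le1/36$ and $\sigma_j(\cC)\le\delta$ for all $j$, then $\E|R(\cC_\rho)-R(\cC)|\le\sqrt\alpha$ and $\E\sum_{j\notin S}\sigma_j(\cC_\rho)^4\le\delta$.
\end{lm}
\begin{proof}
The rate $R(\cC_\rho)=\sum_{A\subseteq S}\hat D(A)\chi_A(\bv)$ has mean $R(\cC)$ and variance $\sum_{A\neq\varnothing}\alpha^{|A|}\hat D(A)^2\le\alpha$.

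For $j\notin S$, we have $\sigma_j(\cC_\rho)=2\sum_{A\subseteq S}\hat D(A\cup\{j\})\chi_A(\bv)$ by \eqref{eq:fourier}. Apply Bonami's inequality for fixed $S$, expand the square, and use $\Pr[A\cup A'\subseteq S]\le\alpha^{(|A|+|A'|)/2}$. As $3\sqrt\alpha\le1/2$, the variable $j$ contributes at most $b_j^2$ to the expected sum, where
$$
b_j=4\sum_{A\ni j}2^{1-|A|}\hat D(A)^2 .
$$
Now $b_j\le\delta$ by \eqref{eq:fourier}, and $\sum_jb_j\le4\Var D\le1$ because $|A|2^{1-|A|}\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Only the second inequality needs a proof. Put $\ell=\log(1/\delta)$ and $\lambda=\ell^{-1/4}$. We may assume $\lambda\le1/6$, since otherwise $c_0=6$ suffices. By Lemma~\ref{lm:budget}, there is $\alpha\le\lambda^2$ with $K(\alpha)\le24/\lambda^3$.

Fix an outcome $\rho$ of the $\alpha$-restriction. Let $D_\rho$ be the indicator of $\cC_\rho$ and let $\delta_\rho$ be its largest influence, or zero if no variable is left. Split $\cB=\cB^*(\cC_\rho)$ along all its variables. Each $\cB_\bv$ has length one, so $f(\bv)=R(\cB_\bv)$ is a Boolean function and $J(\cB_\bv)=I(W)f(\bv)$. By Lemma~\ref{lm:iter}, the influences of $f$ sum to at most $\sigma(\cB)$, and
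\begin{align}
\theta(\cC_\rho)&\ge\E\big[(I(W)-\lambda)f+(1-2\lambda)D_\rho(1-f)\big]\notag\\
&\ge\E\big[I(W)f+D_\rho(1-f)\big]-2\lambda .\label{eq:bool}
\end{align}

Apply Friedgut's theorem with $\eta=8c\sigma(\cB)/\ell$. It gives a Boolean function $f'$ of at most $\delta^{-1/8}$ variables with $\Pr[f\ne f']\le\eta$. If $\sigma(\cB)=0$, then $f$ is constant and we take $f'=f$. Let $D'$ be the value of $D_\rho$ after the variables of $f'$ are resampled. Then $D'$ is independent of $f'$, it has mean $R(\cC_\rho)$, and $\Pr[D'\ne D_\rho]\le\delta^{-1/8}\delta_\rho$.

With $f'$ and $D'$ in place of $f$ and $D_\rho$, the expectation in \eqref{eq:bool} becomes a convex combination of $I(W)$ and $R(\cC_\rho)$. Therefore
$$
\theta(\cC_\rho)\ge\min\{R(\cC_\rho),I(W)\}-2\lambda-\frac{8c\sigma(\cB)}{\ell}-\delta^{-1/8}\delta_\rho .
$$
We now average over $\rho$. We have $J(\cC)\ge\E\theta(\cC_\rho)$ by \eqref{eq:range} and Lemma~\ref{lm:budget}. Lemma~\ref{lm:restr} gives $\E|R(\cC_\rho)-R(\cC)|\le\lambda$ and $\E\delta_\rho\le\delta^{1/4}$. Since $K(\alpha)/\ell\le24\lambda$, we obtain
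$$
J(\cC)\ge\min\{R(\cC),I(W)\}-(3+192c)\lambda-\delta^{1/8}.
$$
The theorem follows because $\delta^{1/8}=2^{-\ell/8}=O(\lambda)$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:cap}}
Write $\cC=\cC^m$. By translation invariance, all positions have the same bit-MAP error probability $P_b$. Let $Y^s$ be the output with each symbol additionally erased with probability $s$, and let $h(s)=H(X|Y^s)$. Fix $s_0>0$ with $(1-s_0)I(W)>R$. Theorem~\ref{thm:main}, applied to this degraded channel, gives $h(s_0)=o(n)$.

We have $h'(s)=\sum_iI(X_i;Y_i|Y^s_{\sim i})$, where $Y^s_{\sim i}$ omits position $i$. By concavity, the mutual information of $W$ with a Bernoulli($p$) input is at least $2I(W)\min\{p,1-p\}$. Guessing $X_i$ from $Y^s_{\sim i}$ fails with probability at least $P_b$, so $h'(s)\ge2nI(W)P_b$. Hence $P_b\le h(s_0)/(2ns_0I(W))\to0$.

For the second claim we use a product with a high-rate code. This idea goes back to Elias \cite{elias} and serves a similar purpose in \cite{nested,tensor,zhang}. Let $S$ consist of the $k=\lfloor m^{1/3}\rfloor$ least influential variables. By \eqref{eq:parseval} we have $\sigma(\cC)\le\sqrt m$, so the influences in $S$ sum to at most $k/\sqrt m$. Changing one coordinate at a time gives $\E\dist(\cC_\bv,\cC_\bw)\le k/\sqrt m$. Fix $\bw$ with $\dist(\cC,\cC_\bw^\uparrow)\le k/\sqrt m$. The indicators of these two codes differ on a vanishing fraction of the inputs. Thus the first claim applies to $\cC_\bw$, and its bit error probability $\gamma_m$ tends to zero.

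Fix a small $\gamma>0$, and let $h_2$ be the binary entropy function. For large $k$ there is a polar code $\cP$ on $S$ of rate at least $1-h_2(\gamma)-\gamma$ whose block error probability on the binary symmetric channel with crossover probability $\gamma$ is at most $2^{-2^{k/3}}$ \cite{telatar}. The product of $\cC_\bw$ and $\cP$ is a weakly decreasing monomial code. Its words are arrays with rows in $\cC_\bw$ and columns in $\cP$.

Decode each row with the bit-MAP rule, breaking ties at random. For every transmitted word, the errors within a column are independent and have probability $\gamma_m$, which is at most $\gamma$ for large $m$. Add independent flips to raise this probability to $\gamma$, and decode each column with the block-MAP rule, again with random ties. For every transmitted word, the failure probability is at most $2^m2^{-2^{k/3}}\to0$.

The same bound holds for the intersection of the product code with $\cC$. This is a weakly decreasing monomial code of rate at least $R(\cC)-k/\sqrt m-h_2(\gamma)-\gamma$. It remains to let $\gamma$ tend to zero slowly enough.\hfill$\square$

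\section{Codes with influential variables}

\subsection{A formula for the conditional entropy}
Let $\cU$ be a code on a set $T$ of variables. The subcode $\cC\cap\cU^\uparrow$ uses $\cU$ as an inner code, so any rate it has beyond $J(\cU)$ is lost. The next theorem says that nothing else is lost.

\begin{thm}\label{thm:local}
For every $\varepsilon>0$ there is $\delta>0$ such that the following holds. Let $W$ be a BMS channel, let $\cC$ be a weakly decreasing monomial code, and let $T$ contain every $j$ with $\sigma_j(\cC)\ge\delta$. Then
$$
0\le R(\cC)-J(\cC)-\max_{\cU}\big[R(\cC\cap\cU^\uparrow)-J(\cU)\big]\le\varepsilon,
$$
where the maximum is over all codes $\cU$ on $T$.
\end{thm}

By \eqref{eq:parseval}, one can take $|T|\le\delta^{-2}$ for every block length. Our proof gives a tower-type dependence of $1/\delta$ on $1/\varepsilon$, so it does not recover the bound of Theorem~\ref{thm:main}.

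\begin{ex}
Suppose that all influences except that of $x_0$ tend to zero uniformly, and take $T=\{0\}$. Let $W^{(-)}$ and $W^{(+)}$ be the synthetic channels of one polarization step. Checking the five linear codes of length two, we find that the conditional entropy per symbol is, up to $o(1)$,
$$
\max\Big\{0,\ \frac{R(\cC^{(+)})-I(W^{(+)})}{2},\ R(\cC)-I(W)\Big\}.
$$
For $R(\cC)\to I(W)$, it vanishes exactly when $R(\cC^{(-)})\ge I(W^{(-)})-o(1)$. Reliable SC decoding needs the opposite inequality $R(\cC^{(-)})\le I(W^{(-)})+o(1)$.
\end{ex}

The bottleneck of $\cC_\rho$ depends on $\rho$, and the main task is to remove this dependence. Since $\cC$ is monomial, $R(\cC\cap\cU^\uparrow)=\E R(\cC_\bv\cap\cU)$ for any code $\cU$ on the complement of $S$, where $\bv\in\F^S$. Hence
\begin{equation}\label{eq:lift}
F(\cC,\cU^\uparrow)=\E F(\cC_\bv,\cU).
\end{equation}
For any family of codes $\cA(\bv)$ on the complement of $S$, it follows that
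\begin{equation}\label{eq:decouple}
\E F(\cC,\cA(\bw)^\uparrow)\le\E F(\cC_\bv,\cA(\bv))+\E\dist(\cA(\bv),\cA(\bw)).
\end{equation}
Indeed, replacing $\cA(\bv)$ by $\cA(\bw)$ changes only the expectation of the intersection term of $F$.

We first extend Friedgut's theorem to codes, using the pigeonhole argument familiar from strong regularity lemmas.

\begin{lm}\label{lm:junta}
For all $K,\varepsilon>0$ there is $L\ge1$ with the following property. Let $\cB$ be a translation-invariant code on $V$ with $\sigma(\cB)\le K$, and let $S\subseteq V$. Then there is $T\subseteq V\setminus S$ with $|T|\le L$ such that, for $\bv,\bw\in\F^{V\setminus T}$,
$$
\E\dist(\cB_\bv,\cB_\bw)\le3\varepsilon+\sum_{j\in S}\sigma_j(\cB).
$$
\end{lm}
\begin{proof}
Consider any $T$ of size $\ell$. There are at most $2^{4^\ell}$ codes on $T$, and distinct ones are at distance at least $2^{-\ell}$. By Lemma~\ref{lm:iter}, for each such code $\cU$ the influences of the indicator of $\{\bv:\cB_\bv=\cU\}$ sum to at most $2^\ell K$. Apply Friedgut's theorem to all these indicators with $\eta=\varepsilon2^{-4^\ell}$. We get a set $Z\subseteq V\setminus T$ such that $\cB_\bv$ agrees with a function of $\bv|_Z$ with probability at least $1-\varepsilon$. Its size is bounded by a positive integer $\psi(\ell)$ that depends only on $\ell$, $K$ and $\varepsilon$.

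Pass from $\bv$ to $\bw$ by changing first all coordinates outside $Z$ and then those in $Z$ one at a time. This gives
\begin{equation}\label{eq:Z}
\E\dist(\cB_\bv,\cB_\bw)\le2\varepsilon+\sum_{j\in Z}\sigma_j(\cB).
\end{equation}

Order $V\setminus S$ by decreasing influence, and put $\ell_0=0$ and $\ell_{a+1}=\ell_a+\psi(\ell_a)$. For some $a\le K/\varepsilon$, the influences in positions $\ell_a+1,\dots,\ell_{a+1}$ sum to at most $\varepsilon$. If $\ell_a\le|V\setminus S|$, let $T$ consist of the first $\ell_a$ variables. The influences in $Z\setminus S$ then sum to at most $\varepsilon$, and \eqref{eq:Z} gives the claim. Otherwise take $T=V\setminus S$ and use Lemma~\ref{lm:iter} directly. In both cases $L=\ell_{\lceil K/\varepsilon\rceil}$ suffices.
\end{proof}

Next we show how to average independent random codes. The construction is the standard uncrossing for submodular functions. The second claim is a discrete analogue of Sturm's law of large numbers in spaces of nonpositive curvature \cite{sturm}.

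\begin{lm}\label{lm:sort}
There is a rule that uses only sums and intersections and turns any codes $\cU_1,\dots,\cU_r$ on $V$ into a chain $\cA_1\supseteq\dots\supseteq\cA_r$ with the following properties.
\begin{enumerate}
\item $\sum_k\varphi(\cA_k)\le\sum_i\varphi(\cU_i)$ for every submodular $\varphi$.
\item If the $\cU_i$ are independent random codes and $(\cA'_k)$ is an independent copy of the chain, then $\E\sum_k\dist(\cA_k,\cA_k')\le\sqrt r$.
\end{enumerate}
\end{lm}
\begin{proof}
We insert the codes one at a time. Given a chain $\mathbf A=(\cA_1,\dots,\cA_{i-1})$ and $\cU=\cU_i$, define $\mathbf B=(\cB_1,\dots,\cB_i)$ by
$$
\cB_k=\cA_k+(\cA_{k-1}\cap\cU),
$$
where $\cA_0$ is the whole space and $\cA_i=\{0\}$. This is a chain because $\cB_{k+1}\subseteq\cA_k\subseteq\cB_k$. For $k<i$, submodularity gives
\begin{equation}\label{eq:uncross}
\varphi(\cB_k)+\varphi(\cA_k\cap\cU)\le\varphi(\cA_k)+\varphi(\cA_{k-1}\cap\cU).
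\end{equation}
Summing over $k<i$ and using $\cB_i=\cA_{i-1}\cap\cU$, we get
\begin{equation}\label{eq:insert}
\sum_{k\le i}\varphi(\cB_k)\le\sum_{k<i}\varphi(\cA_k)+\varphi(\cU).
\end{equation}
The first claim follows by induction.

For two chains put $\langle\mathbf A,\mathbf A'\rangle=\sum_{k,l\ge1}R(\cA_k\cap\cA'_l)$, and regard a single code as a chain of length one. For $\varphi=R$, inequality \eqref{eq:uncross} is an equality, also when $k=i$. Since $\langle\mathbf B,\mathbf B\rangle=\sum_k(2k-1)R(\cB_k)$, summation by parts yields
$$
\langle\mathbf B,\mathbf B\rangle=\langle\mathbf A,\mathbf A\rangle+2\langle\mathbf A,\cU\rangle+R(\cU).
$$
Let primes denote the independent copy. Applying \eqref{eq:insert} in each argument to functions of the form $-R(\mathcal X\cap\cdot\,)$ gives
$$
\langle\mathbf B,\mathbf B'\rangle\ge\langle\mathbf A,\mathbf A'\rangle+\langle\mathbf A,\cU'\rangle+\langle\cU,\mathbf A'\rangle+\langle\cU,\cU'\rangle .
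$$
By independence, the four terms that pair $\mathbf A$ or $\mathbf A'$ with $\cU$ or $\cU'$ have the same expectation. So each insertion increases the expectation of
$$
\Gamma=\langle\mathbf A,\mathbf A\rangle+\langle\mathbf A',\mathbf A'\rangle-2\langle\mathbf A,\mathbf A'\rangle
$$
by at most $\E\dist(\cU,\cU')\le1$. For the final chains, $\E\Gamma\le r$.

For any two chains of subspaces, there is a basis of the whole space such that every member of either chain is spanned by basis vectors. Let $a(e)$ and $a'(e)$ count the members of the two chains that contain the basis vector $e$. Then $\Gamma$ is the average of $(a(e)-a'(e))^2$ over the basis, and $\sum_k\dist(\cA_k,\cA'_k)$ is the average of $|a(e)-a'(e)|$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
The first inequality holds because $R-J$ and $J$ are non-decreasing under inclusion. We prove the second one with $10\varepsilon$ in place of $\varepsilon$, assuming $\varepsilon\le1/4$. Put
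$$
\lambda=\varepsilon,\quad r=\lceil\varepsilon^{-2}\rceil,\quad K_0=e^{25r/\varepsilon^2},\quad\delta=\frac{\varepsilon}{rL},
$$
where $L$ is given by Lemma~\ref{lm:junta} for $K_0$ and $\varepsilon$. There is $\alpha\in[1/(rK_0),1/r]$ with $r\alpha K(\alpha)\le\varepsilon$. Otherwise the integral in Lemma~\ref{lm:budget} would be at least $(\varepsilon/r)\ln K_0=25/\varepsilon$. In particular, $K(\alpha)\le\varepsilon K_0$.

Assign the variables independently to disjoint sets $S_1,\dots,S_r$, with probability $\alpha$ for each set and probability $1-r\alpha$ for none. Let $S$ be their union and let $\bv$ be uniform on $\F^S$. Each $\rho_i=(S_i,\bv|_{S_i})$ is an $\alpha$-restriction. Write $\cB^i=\cB^*(\cC_{\rho_i})$.

If $\sigma(\cB^i)\le K_0$, apply Lemma~\ref{lm:junta} to $\cB^i$ and the set $S\setminus S_i$. Together with Lemma~\ref{lm:iter} and \eqref{eq:decouple}, it gives a translation-invariant code $\cU_i$ on at most $L$ variables outside $S$ such that
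$$
F(\cC_{\rho_i},\cU_i^\uparrow)\le\theta(\cC_{\rho_i})+3\varepsilon+\sum_{j\in S\setminus S_i}\sigma_j(\cB^i).
$$
We choose $\cU_i$ as a function of $S$ and $\rho_i$ only. The case $\sigma(\cB^i)>K_0$ has probability at most $\varepsilon$. There we take $\cU_i=\{0\}$, for which $F$ exceeds $\theta(\cC_{\rho_i})$ by at most one.

Given $\rho_i$, each variable outside $S_i$ lies in $S$ with probability $(r-1)\alpha/(1-\alpha)\le r\alpha$. Thus the last sum has expectation at most $r\alpha K(\alpha)\le\varepsilon$. By Lemma~\ref{lm:budget}, $\E F(\cC_{\rho_i},\cU_i^\uparrow)\le\theta(\cC)+5\varepsilon$.

Lift every $\cU_i$ to a code on the complement of $S$. By \eqref{eq:lift} and averaging, we can fix $S_1,\dots,S_r$ so that
$$
\frac1r\sum_{i=1}^r\E F(\cC_\bv,\cU_i)\le\theta(\cC)+5\varepsilon .
$$
Now $\cU_i$ depends only on $\bv|_{S_i}$, so these codes are independent. Let $\cA_k(\bv)$ be the chain of Lemma~\ref{lm:sort}. We apply its first claim to $\varphi=F(\cC_\bv,\cdot)$ for each $\bv$, and then combine \eqref{eq:decouple} with its second claim. This gives
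$$
\frac1r\sum_{k=1}^r\E F(\cC,\cA_k(\bw)^\uparrow)\le\theta(\cC)+5\varepsilon+\frac1{\sqrt r}\le\theta(\cC)+6\varepsilon .
$$
Each $\cA_k(\bw)$ is built from $r$ codes on at most $L$ variables each. Hence there is a translation-invariant code $\cB$ with $F(\cC,\cB)\le\theta(\cC)+6\varepsilon$ that is a lift from a set $T'$ of at most $rL$ variables.

Finally, split $\cB$ and $\cC$ along $T'\setminus T$. Every $\cB_\bv$ is a lift from $T'\cap T$. By \eqref{eq:lift} and Lemma~\ref{lm:iter},
\begin{align*}
\E F(\cC,\cB_\bv^\uparrow)&=\E F(\cC_\bw,\cB_\bv)\\
&\le\E F(\cC_\bv,\cB_\bv)+\E\dist(\cC_\bv,\cC_\bw)\\
&\le F(\cC,\cB)+rL\delta .
\end{align*}
By \eqref{eq:range}, some code $\cU$ on $T$ therefore satisfies $F(\cC,\cU^\uparrow)\le J(\cC)+7\varepsilon$. On the other hand, the definition of $F$ gives
$$
F(\cC,\cU^\uparrow)\ge J(\cU)+R(\cC)-R(\cC\cap\cU^\uparrow)-3\varepsilon .
$$
Together, these show that $R(\cC)-J(\cC)\le R(\cC\cap\cU^\uparrow)-J(\cU)+10\varepsilon$.\hfill$\square$

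\section{Conclusion}
We proved that weakly decreasing monomial codes achieve capacity on all BMS channels under bit-MAP decoding as soon as the rates of their partial derivatives approach the rate of the code. Within this class, growing partial symmetry is therefore both an obstacle to SC decoding and a guarantee of optimal bit-MAP performance, whether or not it comes from automorphisms. For all other codes in the class, the conditional entropy per symbol is determined up to any fixed accuracy by inner codes on a bounded number of variables.

Our results concern optimal decoding and do not provide an efficient decoder. They also do not cover partially symmetric codes that are not monomial, and we do not know the best dependence on $\delta$ in Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{arikan}
E.~Ar\i kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

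\bibitem{reeves}
G.~Reeves and H.~D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~2, 2024.

\bibitem{abbesandon}
E.~Abbe and C.~Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. IEEE FOCS}, 2023.

\bibitem{efficiency}
K.~Ivanov and R.~Urbanke, ``On the efficiency of polar-like decoding for symmetric codes,'' arXiv:2104.06084, 2021.

\bibitem{source}
K.~Ivanov and R.~Urbanke, ``Polar codes do not have many affine automorphisms,'' arXiv:2112.12495, 2021.

\bibitem{bardet}
M.~Bardet, V.~Dragoi, A.~Otmani, and J.-P. Tillich, ``Algebraic properties of polar codes from a new polynomial formalism,'' in \emph{Proc. IEEE ISIT}, 2016.

\bibitem{ggmt}
W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, no.~2, 2025, arXiv:2311.05762.

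\bibitem{friedgut}
E.~Friedgut, ``Boolean functions with low average sensitivity depend on few coordinates,'' \emph{Combinatorica}, vol.~18, no.~1, 1998.

\bibitem{odonnell}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{kudekar}
S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{kumar}
S.~Kumar, R.~Calderbank, and H.~D. Pfister, ``Beyond double transitivity: Capacity-achieving cyclic codes on erasure channels,'' in \emph{Proc. IEEE ITW}, 2016.

\bibitem{nested}
H.~D. Pfister and G.~Reeves, ``From symmetry to capacity: Nested codes on binary memoryless symmetric channels,'' arXiv:2504.15394, 2025.

\bibitem{tensor}
E.~Abbe, C.~Sandon, and O.~Sprumont, ``Tensor Reed--Muller codes: Achieving capacity with quasilinear decoding time,'' arXiv:2601.16164, 2026.

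\bibitem{assv}
E.~Abbe, C.~Sandon, V.~Shashkov, and M.~Viazovska, ``Polynomial Freiman--Ruzsa, Reed--Muller codes and Shannon capacity,'' arXiv:2411.13493, 2024.

\bibitem{elias}
P.~Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, no.~4, 1954.

\bibitem{zhang}
B.~Zhang, ``From bit to block: Capacity achievement via code concatenation,'' arXiv:2607.05816, 2026.

\bibitem{telatar}
E.~Ar\i kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, 2009.

\bibitem{sturm}
K.-T. Sturm, ``Probability measures on metric spaces of nonpositive curvature,'' \emph{Contemp. Math.}, vol.~338, 2003.

\end{thebibliography}

\end{document}
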